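# WHEN DOES THE METHOD OF ACTIVE AREAS CONVERGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computer-assisted optimality proofs for packings of equal circles in a square depend on an elimination procedure called the method of active areas. We determine when this procedure, run in exact arithmetic and without bisection, contracts a small neighborhood of a locally jammed packing to that packing, the cutoff being the packing's own minimal distance. The answer is given by one number ρ, the least spectral radius of a matrix that passes forces along the contacts. If ρ = 0, a fixed number of sweeps squares the error, up to a constant. If 0 < ρ < 1, convergence is linear, with rate exactly ρ for parallel sweeps. If ρ ≥ 1, the method stalls however small the neighborhood is. For the optimal packings of 30, 29 and 28 circles, with free circles set aside, we prove ρ = 0, 0.90 < ρ < 0.93 and 0.95 < ρ < 0.98, respectively. We also construct infinitely many rigid, locally optimal packings at which the method stalls. They defeat even a procedure that solves exactly every subproblem lying in a strip of a certain fixed width.

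**Key words.** circle packing, method of active areas, constraint propagation, spectral radius, rigidity

**AMS subject classifications.** 52C15, 52C25, 65G30, 15B48, 90C26

## 1. Introduction

Markót and Csendes [11] located the optimal packings of 28, 29 and 30 equal circles in a square by an interval branch-and-bound method. In their last phase a single box around the optimum is refined to high precision. This took 7 calls of the method of active areas for 30 circles, 107 calls for 29 circles, and 72,982 calls for 28 circles [11, Tables 8.1–8.3].

These figures suggest a question. *Near an optimum, would the method of active areas find the packing by itself, and what property of the packing determines its speed?* We answer it for every locally jammed packing.

Section 2 states the problem and reviews earlier work. In §3 we define the number ρ and give certificates for bounding it. In §4 we prove that ρ governs the convergence. Section 5 treats the three packings of [11]. In §6 we construct rigid packings at which the method stalls, as do much stronger ones.

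## 2. Problem definition and history

As in [11], we work with the centers of the circles. A *packing* is a family p = (p_1, …, p_n) of points of [0,1]² with minimal distance d > 0. A pair at distance d is a *contact*. It gives two *arcs*, i→j and j→i, and the direction of i→j is u_ij = (p_j − p_i)/d. Let A be the set of arcs, and let W_j be the set of outer unit normals of the sides containing p_j.

The packing is *locally jammed* if, for each j, the directions of the arcs leaving j and the vectors of W_j together positively span the plane. A point violating this condition can be moved on its own, like the free points of [11, §7].

The method keeps a compact *region* R_i ⊆ [0,1]² for each point and uses a *cutoff* f > 0. Put

E_ij = {x ∈ R_i : |x − y| ≥ f for some y ∈ R_j}.

A *step* for (i, j) replaces R_i by a compact set R_i′ with

E_ij ⊆ R_i′ ⊆ R_i ∩ conv E_ij.  (2.1)

The smallest choice is exact elimination. For convex polygons, the largest choice is the polygon reduction of [11, Algorithm 3] in exact arithmetic, with every run of removable vertices cut off as deeply as possible. Our results hold for all choices in (2.1).

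A *sweep* consists of one step for each ordered pair. In a *sequential* sweep the steps use the current regions, in any order, as in [11, Algorithm 2]. In a *parallel* sweep each reducing region R_j is taken as it was when the sweep began. The error after t sweeps is

w_t = max_i max {|x − p_i| : x ∈ R_i}.

The initial regions have *margin* r > 0 if each R_i contains all points of the square within distance r of p_i. The problem is to describe w_t when f = d, the margin is positive and w_0 is small.

The method was used by de Groot, Monagan, Peikert and Würtz [8], and its polygon form is due to Nurmela and Östergård [15]. Interval versions are developed in [11, 12] and in [10], which solves the cases of 31, 32 and 33 circles. These works prove that no admissible packing is lost, and they assess efficiency by experiment. We know of no earlier criterion for convergence to the packing, or determination of its rate.

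In constraint programming, the step R_i := E_ij is called enforcing arc consistency. General fixed point results are in [1]. For bounds on scalar variables, limits and slow convergence are studied in [2, 4], and spectral conditions are classical for linear interval iterations [14]. Here the regions are two-dimensional and the constraints are nonconvex.

We borrow three ideas. The splitting of forces along contacts appears in the physics of granular media [5]. The minimization of the spectral radius over matrices with independently chosen rows is studied in [3, 13]. The use of stresses to prove that a packing is rigid is standard [6].

## 3. Splitting of forces

In this section and the next, p is locally jammed. A *splitting* of the arc i→j is a representation

u_ij = Σ_k a_k u_jk + Σ_{ν∈W_j} b_ν ν,  a_k ≥ 0, b_ν ≥ 0,  (3.1)

where j→k runs over the arcs leaving j. Thus a unit force arriving at p_j is passed on to its neighbors and to the sides. The splitting *uses* the arcs with a_k > 0.

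Choose a splitting for each arc. The resulting *splitting matrix* M, indexed by A, has the entry a_k in row i→j and column j→k, and zeros elsewhere. Write spr for the spectral radius.

**DEFINITION 3.1.** *The number ρ = ρ(p) is the minimum of spr M over all splitting matrices M.*

Lemma 3.2 will show that the minimum exists. For a nonnegative vector m ∈ ℝ^A, define

P_j(m) = {v ∈ ℝ² : ⟨v, u_jk⟩ ≤ m_jk for all arcs j→k, and ⟨v, ν⟩ ≤ 0 for all ν ∈ W_j},

(Tm)_ij = max {⟨v, u_ij⟩ : v ∈ P_j(m)}.

Let ‖·‖ be the maximum norm and **1** the vector of ones. Each P_j(m) contains 0. By local jamming there is a constant κ such that |v| ≤ κ‖m‖ on every P_j(m).

By linear programming duality, (Tm)_ij is the minimum of Σ a_k m_jk over the splittings (3.1), and it is attained at one of finitely many basic solutions. Hence T is continuous, monotone and positively homogeneous. Moreover, Tm ≤ Mm for every splitting matrix M, with equality for some M from a fixed finite family.

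The next lemma is an instance of the theory in [3, 13]. We include its short proof.

**LEMMA 3.2.** *There is a nonzero m ≥ 0 with Tm = ρm. For every σ > ρ there is a z > 0 with Tz ≤ σz.*

*Proof.* For ε > 0, Brouwer's theorem gives a vector m_ε > 0 with coordinate sum 1 and a number λ_ε such that Tm_ε + ε**1** = λ_ε m_ε. Along a sequence ε → 0 these converge to m and λ with Tm = λm.

Every splitting matrix satisfies Mm ≥ λm, so spr M ≥ λ. For each ε, some M in the finite family satisfies Mm_ε ≤ λ_ε m_ε, so spr M ≤ λ_ε. Thus the minimum exists and equals λ. For z take m_ε with λ_ε ≤ σ. □

A lower bound for ρ can be certified by listing displacement vectors.

**LEMMA 3.3.** *Let V_1, …, V_n be finite sets of vectors, at least one vector being nonzero, with ⟨v, ν⟩ ≤ 0 for v ∈ V_j and ν ∈ W_j. Let h_j(u) be the maximum of ⟨v, u⟩ over V_j ∪ {0}. If h_j(u_ij) > λ h_i(u_ij) for every arc with h_i(u_ij) > 0, then ρ > λ.*

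*Proof.* Put m_ij = h_i(u_ij). Local jamming gives m ≠ 0. Since V_j ∪ {0} ⊆ P_j(m), we have (Tm)_ij ≥ h_j(u_ij). So for some λ′ > λ, every splitting matrix satisfies Mm ≥ Tm ≥ λ′m. □

For upper bounds, define the *closure* of a set of arcs by repeatedly adding any arc that has a splitting using only arcs already present. Let Z be the closure of the empty set.

We often use the following shortcut. If the arcs already present that leave j, together with W_j, positively span the plane, then all arcs entering j can be added. We call this *closing* j.

**LEMMA 3.4.**

(a) *If Z = A, then ρ = 0.*

(b) *Let D be a set of arcs whose closure is A, let z be a positive vector on D, and let λ > 0. Suppose that each arc i→j of D has a splitting that uses only arcs of D ∪ Z and satisfies Σ_{j→k∈D} a_k z_jk < λ z_ij. Then ρ < λ.*

*Proof.* List the arcs of Z in the order in which they were added, then those of D∖Z, then the others in the order in which they were added. The corresponding splitting matrix is block triangular. Its first and last diagonal blocks are strictly triangular. The middle block, which is absent in (a), has spectral radius less than λ. □

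## 4. The rate of convergence

Constants in this section may depend on p. We first show that a sweep achieves at least what T predicts, up to a quadratic error. Put γ = 2κ²/d and δ = max(d − f, 0).

**LEMMA 4.1.** *Let m ≥ 0, and suppose that R_j ⊆ p_j + P_j(m) for all j. After a sweep of either kind, the same holds with m replaced by Tm + (δ + γ‖m‖²)**1**.*

*Proof.* Let i→j be an arc and let p_i + v ∈ E_ij. Choose p_j + v′ ∈ R_j at distance at least f from this point. Then

f² ≤ d² + 2d⟨v′ − v, u_ij⟩ + 4κ²‖m‖².

Since (d² − f²)/(2d) ≤ δ and ⟨v′, u_ij⟩ ≤ (Tm)_ij, we obtain

⟨v, u_ij⟩ ≤ (Tm)_ij + δ + γ‖m‖².

This linear inequality also holds on conv E_ij. The inequalities for W_i hold throughout the square. □

In the opposite direction there is no error term. Fix r_1 > 0 so small that pairs not in contact have distance greater than d + 2r_1, and each p_j is farther than r_1 from the sides not containing it.

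**LEMMA 4.2.** *Let f ≤ d, and let m ≥ 0 satisfy Tm = ρm and κ‖m‖ ≤ r_1. Suppose that R_j ⊇ p_j + P_j(m). Then a step for (i, j) removes no point of p_i + P_i(ρ′m), where ρ′ = min(ρ, 1).*

*Proof.* Let v ∈ P_i(ρ′m). If i and j are not in contact, then p_j ∈ R_j is at distance more than d from p_i + v. Otherwise choose v′ ∈ P_j(m) with ⟨v′, u_ij⟩ = ρm_ij. Projection onto u_ij gives

|(p_j + v′) − (p_i + v)| ≥ d + ρm_ij − ρ′m_ij ≥ d. □

**THEOREM 4.3.** *Let p be locally jammed, let f = d, and let the initial regions have margin r > 0. There are positive constants c, C, r_0 and an integer L, depending only on p, with the following properties.*

(a) *If ρ ≥ 1, then w_t ≥ c·min(r, r_1) for all t, for sweeps of either kind.*

(b) *If 0 < ρ < 1 and w_0 ≤ r_0, then parallel sweeps satisfy lim w_t^{1/t} = ρ, and sequential sweeps satisfy*

*ρ^{|A|} ≤ liminf w_t^{1/t} ≤ limsup w_t^{1/t} ≤ ρ.*

(c) *If ρ = 0 and w_0 ≤ r_0, then w_t → 0 and w_{t+L} ≤ Cw_t², for sweeps of either kind. One may take any L such that M^L = 0 for some splitting matrix M.*

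*Proof.* Suppose that ρ > 0, and scale the eigenvector of Lemma 3.2 so that κ‖m‖ = min(r, r_1). Initially R_j ⊇ p_j + P_j(m) for all j. Some P_j(m) contains a vector of length at least ‖Tm‖ = ρ‖m‖.

If ρ ≥ 1, Lemma 4.2 shows that these inclusions persist. This proves (a).

If ρ < 1, they persist provided that m is multiplied by ρ after each parallel sweep. In a sequential sweep it suffices to multiply m by ρ after each of the |A| steps belonging to arcs, since the other steps remove no point of these sets. This proves the lower bounds in (b).

For the upper bounds, let ρ < σ′ < σ < 1, and choose z ≥ **1** with Tz ≤ σ′z. Put s* = (σ − σ′)/(γ‖z‖²). By Lemma 4.1, if all R_j ⊆ p_j + P_j(sz) with s ≤ s*, then after a sweep the same holds with σs + δ in place of s. We may start with s = w_0. Hence, if w_0 ≤ s* and δ ≤ (1 − σ)s*,

w_t ≤ κ‖z‖ (σ^t w_0 + δ/(1 − σ)).  (4.1)

Here δ = 0. Fix one σ to define r_0, so that w_t → 0. For any other σ ∈ (ρ, 1), apply (4.1) from a sufficiently late sweep. This completes (b).

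For (c), start from m⁰ = w_t **1** and apply Lemma 4.1 L times. The resulting vectors have norm O(w_t) and satisfy m^{s+1} ≤ Mm^s + γ‖m^s‖²**1**. As M^L = 0, we get ‖m^L‖ = O(w_t²). □

In [11, Algorithm 2] the polygons are replaced by their enclosing rectangles after It_max sweeps. The next statement covers this, as well as cutoffs other than d.

**COROLLARY 4.4.** *Let p be locally jammed with ρ < 1, and let w_0 be sufficiently small.*

(a) *If f = d and It_max is sufficiently large, repeated calls of the algorithm, with steps as in (2.1), contract the box to p without bisection.*

(b) *If d − f is positive and small, then limsup w_t = O(d − f).*

(c) *If f > d, some region is empty after O(1 + |log(f − d)|) sweeps.*

*Proof.* Passing to enclosing rectangles multiplies the error by at most √2, so (a) follows from (4.1). So does (b). In (c) we have δ = 0. Once (4.1) gives 2w_t < f − d, the next step for an arc empties a region. □

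## 5. The packings of 28, 29 and 30 circles

We use two published facts. The optimal coordinates are enclosed in [11, Tables 8.4–8.6], whose numbering we keep. Markót [9] proved that the contact structures seen in these numerical solutions hold exactly, and that they give the only optimal packings, up to symmetry and the motion of free circles.

We delete the free point, which is number 12 for n = 28 and number 5 for n = 29. In [11, §7] its region is replaced by a single point farther than d from all other regions, and it then takes no part in the elimination. The remaining packings are locally jammed, as the contact directions below show. Denote their numbers ρ by ρ_28, ρ_29 and ρ_30.

**THEOREM 5.1.** *We have ρ_30 = 0, with L = 10 in Theorem 4.3. Furthermore,*

*0.90 < ρ_29 < 0.93 and 0.95 < ρ_28 < 0.98.*

The proof occupies §§5.1–5.3. Directions are given in degrees, and l∠α is the vector of length l and direction α. If α lies between α_1 and α_2, where 0 < α_2 − α_1 < 180, the coefficients of its splitting along these two directions are

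sin(α_2 − α)/sin(α_2 − α_1) and sin(α − α_1)/sin(α_2 − α_1).

In the tables the coefficients are computed from the coordinates and rounded upward. Terms belonging to sides or to arcs of Z are omitted. Each row can be checked with a pocket calculator.

### 5.1. Thirty circles

There are six horizontal rows of five points, with consecutive points in contact. The rows touch the right and left sides alternately. Each point also touches the corresponding point in each adjacent row, the horizontal offset being 1 − 4d.

Form the closure of the empty set in rounds. In each row, the arcs pointing toward the side that the row touches are added within four rounds.

A slanted arc entering a row that touches the right side has direction (a, b) with a > 0, and

(a, b) = (−a, b) + 2a(1, 0).

Here (1, 0) is a side normal or the direction of an arc already added, and (−a, b) is the direction of the next slanted arc. In the top or bottom row we use (a, b) = a(1, 0) + (0, b) instead, the second term going to the side. The mirror image of this rule applies to the other rows. Thus all slanted arcs are added within nine rounds.

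Every point can now be closed in a tenth round. Hence Z = A, and the resulting splitting matrix satisfies M^10 = 0.

### 5.2. Twenty-nine circles

There are six vertical chains of contacts, numbered from bottom to top:

C_1 = {1,…,4}, C_2 = {6,…,9}, C_3 = {11,…,14}, C_4 = {15,…,18}, C_5 = {20,…,23}, C_6 = {25,…,28}.

The chains C_1 and C_6 lie on the left and right sides. The points 1, 11, 20 lie on the bottom, and 10, 19, 29 on the top. The other contacts, with their directions, are:

- i→i+5 for i in C_1 (27.66), in C_2 (332.34), in C_4 (330) and in C_5 (25.30);
- i→i+4 for i in C_3, and i→i+6 for i = 15, 16, 17 (30);
- i→i+3 for i = 12, 13, 14 (330);
- 9→10 (70.62), 10→19 (0), 18→19 (114.83), 18→24 (54.83), 19→24 (354.83), 24→29 (5.17), 28→29 (101.43).

The integer directions are exact, by the rhombi and equilateral triangles in the contact graph.

*Upper bound.* The set Z contains the downward arcs of C_1, C_3, C_5 and the arcs from C_2 to C_1. Table 5.1 gives D and z satisfying the inequalities of Lemma 3.4 with λ = 0.93.

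TABLE 5.1. *Upper certificate for n = 29.*

| arc | splitting | z | arc | splitting | z |
|---|---|---|---|---|---|
| 9→10 | .332(10→19) | 110 | 24→19 | .996(19→10) | 45 |
| 10→19 | 2.382(19→18) | 308 | 19→10 | 3.014(10→9) | 42 |
| 19→18 | .666(18→14) + 1.151(18→23) | 120 | 10→9 | .829(9→14) | 12.9 |
| 18→14 | .978(14→9) | 151 | 9→14 | .976(14→17) + .048(14→18) | 14.4 |
| 14→9 | 1.207(9→10) | 143 | 14→18 | 1.730(18→23) + 1.504(18→19) | 48 |
| 18→23 | .958(23→28) | 9 | 18→19 | .420(19→10) | 19 |
| 23→28 | .437(28→29) | 8.7 | 14→17 | (17→22) | 11 |
| 28→29 | .199(29→24) | 18.5 | 17→22 | .958(22→27) | 10 |
| 29→24 | .881(24→19) + .208(24→18) | 86 | 22→27 | .428(27→28) | 9.7 |
| 24→18 | 1.151(18→14) + .485(18→23) | 192 | 27→28 | 1.021(28→29) | 21 |

To see that the closure of D is A, add in this order:

1. the upward arcs of C_2, splitting 8→9 into 9→10 and 9→4;
2. the arcs from C_3 to C_2, then those of direction 210 from C_4 to C_3;
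3. the upward arcs of C_6, the arcs from C_5 to C_6, then those of direction 330 from C_4 to C_5;
4. the upward arcs of C_4, splitting 17→18 into 18→19 and 18→23.

Then close the points of C_4, C_3, C_5, C_2, C_6, C_1, and finally 29 and 24. The arcs entering 10 and 19 are already in D. Hence ρ_29 < 0.93.

*Lower bound.* Apply Lemma 3.3 to the following vectors.

| points | vectors | points | vectors |
|---|---|---|---|
| C_2 | 59∠117.6 | 10 | 110∠0 |
| C_3 | 60∠180 | 19 | 100∠0 |
| C_4 | 66∠240, 20∠210 | 24 | 110∠325 |
| C_5 | 10∠180 | 29 | 80∠0 |
| C_6 | 20∠270 | C_1 | none |

The ratios h_j(u_ij)/h_i(u_ij) that are less than 1 are, rounded down:

- .906 on 9→10, .909 on 10→19, and .905 on 19→18;
- .909 on the arcs of direction 210 from C_4 to C_3, and .912 on the arcs from C_3 to C_2;
- .958 on 19→24, and .947 on 24→29.

Hence ρ_29 > 0.90.

### 5.3. Twenty-eight circles

The points 1, …, 5 lie on the left side and 25, …, 28 on the right. The points 1, 10, 19, 24 lie on the bottom, and 5, 14, 23 on the top. The 41 contacts are listed by direction:

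- 0: 19→24, 20→25;
- 30: 2→7, 3→8, 6→11, 10→15, 18→23;
- 33.67: 4→9, 9→14, 8→13, 13→18, 17→22;
- 88.40: 19→20, 24→25;
- 90: 2→3, 3→4, 7→8, 22→23, 25→26, 26→27, 27→28;
- 322.08: 2→6, 6→10, 7→11, 11→15;
- 330: 3→7, 4→8, 9→13, 13→17, 14→18, 18→22, 15→19;
- 340.24: 22→27, 23→28;
- singly: 11→16 (28.60), 16→21 (35.02), 1→6 (37.92), 17→21 (321.95), 16→20 (323.59), 5→9 (326.33), 21→26 (350.36).

Integer directions, and equalities between directions, are exact. They follow from the rhombi and equilateral triangles, and from Thales' theorem at the corners 1 and 5.

*Upper bound.* The set Z contains 6→1, 9→5, 20→25 and 22→23. Table 5.2 gives D and z for λ = 0.98.

TABLE 5.2. *Upper certificate for n = 28.*

| arc | splitting | z | arc | splitting | z |
|---|---|---|---|---|---|
| 9→4 | .555(4→3) | 1000 | 22→27 | .339(27→26) | 3.1 |
| 4→3 | (3→2) | 1640 | 27→26 | (26→25) | 8.8 |
| 3→2 | 1.63(2→6) | 1600 | 26→25 | 1.01(25→24) | 8.6 |
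| 2→6 | 7.05(6→11) | 957 | 25→24 | .028(24→19) | 8.3 |
| 6→11 | 1.02(11→16) + .027(11→7) | 133 | 24→19 | 1.16(19→15) | 290 |
| 11→16 | .957(16→21) + .119(16→20) | 122 | 21→26 | .168(26→25) | 1.5 |
| 16→21 | 1.48(21→17) + 2.02(21→26) | 124 | 17→22 | .885(22→27) | 2.9 |
| 21→17 | 1.06(17→13) + .157(17→22) | 80 | 22→17 | 6.79(17→13) + 6.41(17→21) | 716 |
| 17→13 | (13→9) | 73 | 17→21 | 1.37(21→26) + .677(21→16) | 32 |
| 13→9 | .0693(9→4) | 71 | 21→16 | 1.05(16→11) + .124(16→20) | 42 |
| 16→20 | .594(20→19) | 5 | 16→11 | .990(11→6) + .027(11→7) | 38 |
| 20→19 | .0322(19→15) | 8 | 11→6 | .143(6→2) | 32 |
| 19→15 | .935(15→11) + .149(15→10) | 240 | 11→7 | .911(7→3) + .160(7→8) | 199 |
| 15→11 | (11→7) | 204 | 7→3 | .5(3→4) | 170 |
| 15→10 | 1.10(10→6) | 246 | 7→8 | .967(8→13) + .929(8→4) | 246 |
| 10→6 | (6→2) | 219 | 8→4 | .902(4→9) | 166 |
| 6→2 | .615(2→3) | 214 | 8→13 | (13→18) | 89 |
| 2→3 | (3→4) | 340 | 13→18 | 1.04(18→23) + .074(18→14) | 87 |
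| 3→4 | 1.81(4→9) | 333 | 18→23 | .921(23→28) | 3.1 |
| 4→9 | (9→14) | 180 | 23→28 | .339(28→27) | 3.2 |
| 9→14 | .962(14→18) | 167 | 28→27 | (27→26) | 9 |
| 14→18 | (18→22) | 170 | 18→14 | 1.05(14→9) | 1100 |
| 18→22 | 1.12(22→27) + .222(22→17) | 166 | 14→9 | (9→4) | 1021 |

All remaining arcs are added by closing, in order,

2, 6, 11, 7, 3, 8, 16, 17, 21, 22, 20, 13, 9, 18, 19, 15, 10, 23, 28, 27, 26, 25, 24.

Hence ρ_28 < 0.98.

*Lower bound.* Apply Lemma 3.3 to the following vectors, with none at 1, 5 and 14.

| points | vectors | points | vectors |
|---|---|---|---|
| 2 | 910∠270 | 13 | 43∠132 |
| 3 | 955∠270 | 16 | 77∠54, 12∠118 |
| 4 | 1000∠270 | 17 | 47.5∠124, 33∠214 |
| 6 | 550∠308 | 18 | 7∠240 |
| 7, 8 | 560∠300 | 20, 25, 26, 27, 28 | 18∠90 |
| 9 | 630∠236.4 | 21 | 99∠80.4, 5∠124 |
| 10, 15, 19, 24 | 650∠0 | 22 | 35∠240 |
| 11 | 79∠52, 560∠300 | 23 | 7∠180 |

Along the cycle 4→3→2→6→11→16→21→17→13→9→4, the ratios h_j(u_ij)/h_i(u_ij) are, rounded down,

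.955, .952, .953, .956, .959, .955, .958, .957, .967, .954.

They exceed .96 on 4→8, 6→10 and 11→15. They exceed .99 on every other arc with h_i(u_ij) > 0. Hence ρ_28 > 0.95, and Theorem 5.1 is proved. □

**REMARK 1.** By Corollary 4.4, none of the three cases needs bisection near the optimum when the steps are as in (2.1) and It_max is large enough. The rates are ordered like the costs 7, 107 and 72,982 quoted in §1. We do not claim to derive those counts, which also depend on It_max, the starting boxes and the bisection rule.

## 6. Rigid packings at which elimination stalls

### 6.1. Bent packings

Let 0 < θ ≤ 60°. Call p *θ-bent* if, at each point j, any two of the vectors u_jk and ν ∈ W_j make an angle of at most 180° − θ. In such a packing a force can never continue straight on.

Write x_j = p_j − (1/2, 1/2), so that ⟨x_j, ν⟩ = 1/2 for ν ∈ W_j.

**THEOREM 6.1.** *If p is locally jammed and θ-bent, and 1 + 2d < 1/cos θ, then ρ > 1.*

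*Proof.* Let V_j consist of the vectors u_ij/(2 cos θ) − x_j for the arcs entering j. The scalar product of u_ij with any u_jk or any ν ∈ W_j is at most cos θ. So V_j satisfies the side conditions of Lemma 3.3.

For the same reason, given an arc i→j, every v ∈ V_i satisfies ⟨v, u_ij⟩ ≤ 1/2 − ⟨x_i, u_ij⟩. The set V_j contains a vector with the strictly larger component 1/(2 cos θ) − d − ⟨x_i, u_ij⟩.

Finally, d < 1/2, so some point is not a corner. It has at least two contacts, and its set V_j therefore contains a nonzero vector. Lemma 3.3 applies with λ = 1. □

The global procedure of [11, §6] goes beyond pairs: it runs branch-and-bound on the points in a few columns of tiles. We now allow any reasoning of this kind within a strip.

Let J be a set of indices such that the points p_j, j ∈ J, lie in a strip of width β, of any direction. Let i ∈ J. A *strip step of width β* may delete from R_i any points that cannot be completed to a choice of one point in each R_j, j ∈ J, with mutual distances at least f. The steps (2.1) are strip steps of width 0.

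**THEOREM 6.2.** *For each θ there is a β > 0 with the following property. Let p be θ-bent with d ≤ β, and let r > 0 be sufficiently small in terms of p. Suppose that the initial regions have margin r and that f ≤ d(1 + r/4). Then every region contains a disc of radius r/8 that survives all sequences of strip steps of width at most β.*

*Proof.* We construct convex sets Q_j from which the surviving regions will be made.

*Construction.* Put s = sin(θ/2) and ξ = s/100. Fix a smooth function χ on the circle, with 0 ≤ χ ≤ 1, supported in (−θ/2, θ/2) and equal to 1 on [−θ/4, θ/4]. Let g_j be the sum of the translates of χ centered at the directions −u_jk, minus the sum of those centered at the directions u_jk. These translates have disjoint supports. Thus g_j(−u) = −g_j(u) and |g_j| ≤ 1.

Choose ε > 0, depending only on θ, such that

ε ≤ (ξs)²/4 and ε(1 + max|χ″|) < 1,

with derivatives taken in radians. The function H = 1 + εg_j satisfies H + H″ > 0, so it is the support function of a convex body Q_j. This body lies between the discs of radii 1/2 and 3/2 about the origin. Put β = εs²/12.

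*Claim.* Let J lie in a strip of width β, let i ∈ J, and let q_i ∈ Q_i. Then there are q_j ∈ Q_j for the other j ∈ J such that

⟨q_k − q_j, u_jk⟩ ≥ 4d for every contact within J.  (6.1)

Suppose not. The achievable vectors of left sides form a compact convex set. By separation, there are weights ω_jk = ω_kj ≥ 0 on these contacts, not all zero, such that

Σ_{j∈J} ⟨q_j, F_j⟩ < 4d Σω for all admissible choices,  (6.2)

where F_j = −Σ_k ω_jk u_jk and Σω is the sum over contacts. Note that ΣF_j = 0. Put S = Σ|F_j|.

Given a line, call a contact *flat* if it makes an angle less than θ/2 with that line, and *steep* otherwise. Two contacts at a point make an angle between 60° and 180° − θ. So each point has at most one flat contact.

*The right side of (6.2).* Use the middle line of the strip, with equation ⟨x, ν⟩ = c and |ν| = 1. Then

d Σ ω_jk⟨u_jk, ν⟩² = Σ_j ⟨F_j, ν⟩(⟨p_j, ν⟩ − c) ≤ βS/2.

Hence the total weight Ω of the steep contacts satisfies dΩ ≤ βS/(2s²). The weight of a flat contact at j is at most |F_j| plus the steep weights at j. Summing over j gives Σω ≤ S/2 + 2Ω. Therefore

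4d Σω ≤ (2d + 4β/s²)S ≤ εS/2.

In particular S > 0. Normalize so that S = 1.

*The left side of (6.2).* Choose each q_j, j ≠ i, to maximize ⟨q_j, F_j⟩. Since g_i is odd, the left side is then at least Δ + εG, where

Δ = Σ_{j≠i}|F_j| − |F_i| ≥ 0,  G = Σ_j |F_j| g_j(F_j/|F_j|).

Terms with F_j = 0 are omitted. We show that Δ + εG ≥ ε/2, which contradicts (6.2). If Δ ≥ (ξs)²/2, this follows from G ≥ −1.

Suppose that Δ < (ξs)²/2. Then |F_i| = (1 − Δ)/2 > 0.49. Put e = −F_i/|F_i|, and let ⊥ denote the component perpendicular to e. The numbers Δ_j = |F_j| − ⟨F_j, e⟩, j ≠ i, are nonnegative and have sum Δ. Also |F_j^⊥|² ≤ 2|F_j|Δ_j. The Cauchy–Schwarz inequality gives

Σ_j |F_j^⊥| ≤ √(2Δ) ≤ ξs.

Now classify the contacts with respect to e. Given a steep contact, separate its ends by a line parallel to e that contains none of the points. Summing F_j^⊥ over one side shows that the crossing contacts satisfy Σω|u^⊥| ≤ ξs. So every steep contact has weight at most ξ.

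A point has at most six contacts, and ξ ≤ 0.005. Hence i has a flat contact, say with j. The vectors F_i and F_j differ from −ω_ij u_ij and −ω_ij u_ji, respectively, by at most 5ξ. It follows that ω_ij > 0.465 and |F_j| > 0.44.

Since 5ξ/ω_ij < s/2 ≤ sin(θ/4), the directions of F_i and F_j are within θ/4 of −u_ij and −u_ji. There g_i and g_j equal 1. Thus G ≥ 2(|F_i| + |F_j|) − 1 > 1/2, and the claim is proved.

*The surviving regions.* Put

B_j = p_j + (r/4)(Q_j − 3x_j).

This set contains a disc of radius r/8 and lies within distance r of p_j. For small r it lies in the square, because ⟨q − 3x_j, ν⟩ ≤ 0 for q ∈ Q_j and ν ∈ W_j. So initially B_j ⊆ R_j.

By (6.1), any point of B_i extends to points of the sets B_j, j ∈ J, for which every contact pair has distance at least d + (r/4)(4d − 3d) ≥ f. For small r the other pairs also have distance at least f. Hence a strip step preserves all the inclusions B_j ⊆ R_j. □

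### 6.2. A rigid family

A *first-order motion* of p is a family of vectors v_j such that ⟨v_k − v_j, u_jk⟩ ≥ 0 for all arcs and ⟨v_j, ν⟩ ≤ 0 for all ν ∈ W_j. Call p *rigid* if it has no nonzero first-order motion.

A rigid packing is locally jammed. It is also a strict local optimum. Indeed, if other packings with minimal distance at least d converged to p, a limit of their normalized displacements would be a nonzero first-order motion.

**THEOREM 6.3.** *For every even q ≥ 4 there is a rigid 30°-bent packing with n = 2q(q + 1) and d = (√3 − 1)/q.*

*Proof.* We cut a square from the snub square tiling, using units in which d = 1. Divide a square into q × q cells of side (1 + √3)/2. Call the grid node (a, b), 0 ≤ a, b ≤ q, even or odd according to a + b. Put one point on each grid edge. On a horizontal edge it is at distance 1/2 from the even end, and on a vertical edge at distance 1/2 from the odd end.

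The minimal distance is 1, and there are two kinds of contacts.

- The four points of a cell form a unit square. Each side of this square cuts off one corner of the cell, and we call it a *slanted contact at* that node.
- Two points at distance 1/2 on opposite sides of a node form the *axial contact at* that node.

Up to a symmetry of the square, the contact directions at any point are among 180°, ±120° and ±30°, and a side normal has direction ±90°. So the packing is 30°-bent.

*A stress.* Give every slanted contact at (a, b) the weight

- w(a, b) = 3 if a ∈ {0, q} and b is even;
- w(a, b) = √3 if a is odd and b is even;
- w(a, b) = 1 otherwise.

For a node N, let N′ be a horizontal neighbor if N is even, and a vertical neighbor if N is odd. The number √3·w(N′) − w(N) does not depend on the choice of N′. It vanishes in the first two cases above, which include all nodes without an axial contact. It is positive in the third case, and we call those nodes *braced*. Give the axial contact at N this weight, halved if the contact lies along the boundary.

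Define the forces F_j as in the proof of Theorem 6.2. Consider a point on an interior grid edge NN′, at distance 1/2 from N. The components of its force perpendicular to the edge cancel by symmetry. The component along the edge is

(√3·w(N′) − w(N)) + w(N) − √3·w(N′) = 0.

On a boundary edge all three terms are halved, and F_j is a positive multiple of the outer normal. For a first-order motion we therefore have

0 ≤ Σ ω_jk⟨v_k − v_j, u_jk⟩ = Σ ⟨v_j, F_j⟩ ≤ 0.

So all slanted contacts, and the axial contacts at braced nodes, keep their lengths to first order. Boundary points move along their sides.

*Rates of rotation.* Each of these contacts now has a rate of rotation. As in [7], we use two facts: opposite sides of a rhombus have equal rates, and so do all sides of a triangle. Thus all slanted contacts at a braced node have the same rate. At a braced boundary node this rate is zero, because the axial contact stays on the side.

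The braced even nodes are those with 0 < a < q. They are connected through diagonals of cells and include the boundary node (2, 0), so all their rates vanish. Every other even node is opposite a braced one in each of its cells. Hence all slanted contacts at even nodes have rate zero.

Now take a diagonal line through odd nodes. The slanted contacts that it crosses are successively opposite sides of unit squares and of the rhombi around interior nodes. They therefore have a common rate. The line reaches the left or right side at a node with a even and b odd, which is braced. So this rate is also zero.

The slanted contacts connect all the points, so the motion is a translation. The sides force it to vanish. □

**COROLLARY 6.4.** *The packings of Theorem 6.3 have ρ > 1 for all even q ≥ 10. There is an absolute constant β > 0 such that, for all large even q, strip steps of width at most β with cutoff d contract no neighborhood of the packing to it. Moreover, arbitrarily small boxes around the packing survive all such steps for some cutoff f > d, although they contain no packing with minimal distance at least f.*

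*Proof.* For q ≥ 10 we have 1 + 2d < 1.147 < 2/√3, so Theorem 6.1 applies. The other statements follow from Theorem 6.2 with θ = 30° and from strict local optimality. □

A strip of width β can contain a fixed positive proportion of these points. Thus solving subproblems of size proportional to n exactly need not finish even the local part of an optimality proof.

## 7. Summary and future work

At a locally jammed packing, the method of active areas with cutoff d converges locally exactly when ρ < 1. It does so at the three optimal packings of [11], once their free circles are set aside: quadratically for 30 circles, and slowly and linearly for 28 and 29. Rigidity does not imply convergence, even when all subproblems in narrow strips are solved exactly.

Our stalling examples are proved only to be local optima. We do not know whether a rigid, globally optimal packing can have ρ ≥ 1. The packings of 31, 32 and 33 circles in [10] are natural cases to examine next. Since ρ depends only on the contacts of a candidate packing and their directions, it can be computed before a verification run. A value near or above 1 indicates that the final refinement should use a tool that treats all contacts together.
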